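# Solving large random equations beyond the Newton–Kantorovich hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton–Kantorovich hypothesis and its center-Lipschitz refinements require a small first step. We study what can be achieved without such a condition for $N$ real polynomial equations of fixed degree with Gaussian coefficients. All statements hold with probability tending to one as $N\to\infty$.

A regularized Newton method reaches any small residual $\varepsilon\ge C\log N/N$ with $O(\log(1/\varepsilon))$ evaluations of the operator and its derivative. If a Kantorovich-type function formed from the variances is everywhere positive, every method needs this many evaluations, up to a constant factor. If that function takes a negative value, $O(\log\log(1/\varepsilon))$ evaluations suffice for each fixed $\varepsilon$.

With $C\log N$ more unknowns than equations, our method reaches in $O(\log N)$ steps a point at which the classical hypothesis holds. For Smale's 17th problem over the reals, with forms of one fixed degree, this reduces the required surplus of unknowns from order $\sqrt{N\log N}$ to order $\log N$.

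*MSC:* 65H10; 65Y20; 60B20

*Keywords:* Newton's method; Newton–Kantorovich hypothesis; Levenberg–Marquardt step; Random polynomial systems; Lower error bounds

## 1. Introduction

We consider a system of real equations

$$F(x)=0 \tag{1}$$

and ask how many evaluations of $F$ and $F'$ are needed to solve it. The classical answer concerns Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n). \tag{2}$$

Let $\eta$ be the length of the first step, and let $\ell$ be a Lipschitz constant of $F'(x_0)^{-1}F'$ on the ball of radius $2\eta$ about $x_0$. Under the Newton–Kantorovich hypothesis

$$h=2\ell\eta\le 1, \tag{3}$$

the iterates converge to a solution, quadratically if $h<1$, with bounds independent of the dimension [10].

Argyros [2] weakened (3) to $(\ell_0+\ell)\eta\le1$, where $\ell_0$ is the center-Lipschitz constant at $x_0$. Related criteria appear in [3,9]. Any criterion in these three constants must imply $2\ell_0\eta\le1$, since otherwise $\frac12\ell_0x^2-x+\eta$ has no real zero.

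This leaves two questions. Is a hypothesis of this kind necessary for fast convergence, whatever method is used? What is the best possible rate without it? Since a worst-case equation need not even have approximate solutions, we study these questions for typical large systems.

Call a vector or matrix *normalized Gaussian* if its entries are independent $\mathcal N(0,1/N)$ variables. Fix $p\ge2$, $\mu\ge0$ and $a_0,\dots,a_p\ge0$, with $a_0,a_p>0$. For $0\le m\le\sqrt N$ define $F:\mathbb R^{N+m}\to\mathbb R^N$ by

$$F(x)=\mu\Pi x-\sum_{k=0}^p\sqrt{a_k}\,T_kx^{\otimes k}. \tag{4}$$

Here $\Pi$ selects the first $N$ coordinates, and the $T_k:(\mathbb R^{N+m})^{\otimes k}\to\mathbb R^N$ are independent normalized Gaussian matrices. The square case is $m=0$. Set

$$\varphi(t)=\sum_{k=0}^pa_kt^k,\qquad f(t)=\varphi(t)-\mu^2t\qquad(t\ge0). \tag{5}$$

The function $f$ takes the place of Kantorovich's quadratic majorant. We prove the following statements, each with probability tending to one.

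1. With no smallness assumption, $O(\log(1/\varepsilon))$ evaluations give $\|F(x)\|\le\varepsilon$, for small $\varepsilon\ge C\log N/N$ (Theorem 1(a)).
2. If $m\ge C\log N$, then $O(\log N)$ evaluations give a point from which Newton's method converges quadratically to an exact real solution (Theorem 1(b)).
3. If $f>0$ everywhere, both counts are optimal up to constant factors among all methods that evaluate $F$ and $F'$ (Theorem 2). If $f$ takes a negative value, $O(\log\log(1/\varepsilon))$ evaluations suffice for each fixed $\varepsilon$ (Proposition 1).

The closest work is by Montanari and Subag. They compute approximate solutions of Gaussian systems by Hessian descent [13], and prove optimality results within the class of algorithms whose output is Lipschitz in the coefficients [15]. Our lower bound counts evaluations and makes no stability assumption.

In [14] they address the real version of Smale's 17th problem, whose complex version was solved in [6,11]. For bounded degrees they find exact solutions in polynomial time, given a surplus of unknowns of order $\sqrt{N\log N}$. Corollary 1 reduces this to order $\log N$ when all equations have the same fixed degree. The zeros of (4) with $a_0=m=0$ were counted in [5].

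We borrow Gaussian conditioning from [7], orthogonal steps from [13,14,17], and the regularized step from the Levenberg–Marquardt method [12]. The new ingredient concerns the residual that this step leaves behind. It points in a direction in which the derivative is almost singular. A bounded number of further steps restores the derivative in that direction, while adding very little to the part of the residual that is hard to remove.

## 2. Convergence analysis without the Newton–Kantorovich hypothesis

Norms are Euclidean or operator norms. Constants $c,C>0$ are independent of $N$, which is always large. "With high probability" means with probability tending to one.

A *method with $n$ evaluations* chooses points $z_1,\dots,z_{n+1}$ and returns the last one. Each point is a measurable function of the values of $F$ and $F'$ at the earlier points and of randomness independent of $F$. The method may know $\mu$ and $\varphi$.

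A standard net argument shows that, with probability at least $1-e^{-N}$,

$$\|T_k(u_1\otimes\dots\otimes u_k)\|\le C\|u_1\|\cdots\|u_k\|\quad\text{for all }k\le p\text{ and all }u_i. \tag{6}$$

We also use the Hanson–Wright inequality [16]. For a normalized Gaussian vector $g$ and a fixed matrix $Q$, with probability at least $1-2e^{-t}$,

$$|Ng^TQg-\operatorname{Tr}Q|\le C\big(\|Q\|_{HS}\sqrt t+\|Q\|t\big). \tag{7}$$

By Anderson's inequality [1], translating a symmetric convex set cannot increase its centered Gaussian measure. Hence, for $0\le Q\le I$ and any fixed vector $b$,

$$\mathbb P\{N(b+g)^TQ(b+g)\le\tfrac12\operatorname{Tr}Q\}\le2e^{-c\operatorname{Tr}Q}. \tag{8}$$

For a linear map $J$ and $\lambda>0$, define

$$\nu(J,\lambda)=\lambda^2\operatorname{Tr}(JJ^T+\lambda^2)^{-1},$$

$$|r|_{J,\lambda}^2=\min_w\big(\|r+Jw\|^2+\lambda^2\|w\|^2\big)=\lambda^2r^T(JJ^T+\lambda^2)^{-1}r.$$

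Thus $|\cdot|_{J,\lambda}$ is a norm bounded by $\|\cdot\|$. The difference $\nu(J^T,\lambda)-\nu(J,\lambda)$ is the number of columns minus the number of rows. By interlacing, restriction to a hyperplane increases $\nu(J,\lambda)$ and decreases $\nu(J^T,\lambda)$, each by an amount in $[0,1]$.

We first describe what evaluations reveal. For a subspace $V$, let $H_k(V)$ be the span of the pure $k$-tensors with at most one factor outside $V$. The restrictions $T_k|_{H_k(V)}$ determine $F$ and $F'$ at every point of $V$.

Given random subspaces $\{0\}=V_0\subset V_1\subset\cdots$, let $\mathcal G_n$ be generated by $V_0,\dots,V_n$, the corresponding restrictions, and any independent randomness of the method. Call the sequence *admissible* if each $V_{n+1}$ is $\mathcal G_n$-measurable. The spans of the successive points of a method form an admissible sequence.

**Lemma 1.** *Let $(V_n)$ be admissible. Let $v\in V_n$ and $w\perp V_n$ be $\mathcal G_n$-measurable, and put $t=\|v\|^2$, $s=\|w\|^2$. Then*

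$$F(v+w)=F(v)+F'(v)w+\beta g,\qquad F'(v+w)=F'(v)+\alpha G\ \text{ on }(V_n+\mathbb Rw)^\perp,$$

*where, conditionally on $\mathcal G_n$, $g$ and $G$ are independent and normalized Gaussian, and*

$$\alpha^2=\varphi'(t+s)-\varphi'(t),\qquad \beta^2=\varphi(t+s)-\varphi(t)-\varphi'(t)s. \tag{9}$$

**Proof.** Restrictions of a Gaussian matrix to fixed orthogonal subspaces are independent. By induction on $n$, the restrictions of the $T_k$ to $H_k(V_n)^\perp$ are therefore independent and normalized Gaussian given $\mathcal G_n$.

The remainder $F(v+w)-F(v)-F'(v)w$ comes from the terms of $(v+w)^{\otimes k}$ with at least two factors $w$. Their sum lies in $H_k(V_n)^\perp$ and has squared norm $(t+s)^k-t^k-kt^{k-1}s$.

For $z\perp V_n+\mathbb Rw$, the vector $(F'(v+w)-F'(v))z$ comes from the terms with one factor $z$, at least one factor $w$, and all other factors $v$. Their sum is linear in $z$ and is orthogonal to both $H_k(V_n)$ and the preceding tensor. Its squared norm is $k((t+s)^{k-1}-t^{k-1})\|z\|^2$. Multiplying by $a_k$ and summing gives the result. □

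The next lemma is a coarse form of the estimates behind the local circular law [8]. We include the usual Schur complement argument because we need the scale $\log N/N$.

**Lemma 2.** *Let $S=\mu I+\sqrt\tau\,G$, where $G$ is $N\times N$ and normalized Gaussian, and $\mu,\tau$ range over a bounded set. Put $\rho(\lambda)=\nu(S,\lambda)/(N\lambda)$.*

*(i) For fixed $\lambda\in(0,1]$, in probability and uniformly in $\mu,\tau$,*

$$\rho=\frac{\omega}{\mu^2+\omega^2}+o(1),\qquad\omega=\lambda+\tau\rho. \tag{10}$$

*(ii) Fix $\delta>0$. If $\tau\ge\mu^2+\delta$, then with probability at least $1-N^{-3}$,*

$$c\le\rho(\lambda)\le C\qquad(C\log N/N\le\lambda\le1),$$

*and for every $q\le\sqrt N$ the $q$th smallest singular value of $S$ is at most $C(q+\log N)/N$.*

**Proof.** Delete row and column $i$ from $S$ to obtain $S_i$. Let $b_1,b_2$ be that row and column without the diagonal entry. The Schur complement of the coordinates $i,N+i$ in $\begin{pmatrix}\lambda&S\\-S^T&\lambda\end{pmatrix}$ gives

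$$\lambda\big[(SS^T+\lambda^2)^{-1}\big]_{ii}=\frac{\omega_2}{\omega_1\omega_2+\zeta^2}, \tag{11}$$

where

$$\omega_1=\lambda+\lambda b_1^T(S_i^TS_i+\lambda^2)^{-1}b_1,\qquad \omega_2=\lambda+\lambda b_2^T(S_iS_i^T+\lambda^2)^{-1}b_2,$$

$$\zeta=S_{ii}-b_1^TS_i^T(S_iS_i^T+\lambda^2)^{-1}b_2.$$

The matrices of these three forms have norm at most $1/\lambda$ and squared Hilbert–Schmidt norm at most $\nu(S_i,\lambda)/\lambda^2$. Also $|\nu(S_i,\lambda)-\nu(S,\lambda)|\le2$. Apply (7) conditionally on $S_i$. For $\log N/N\le\lambda\le1$, with probability $1-O(N^{-4})$ and for all $i$,

$$|\omega_1-\omega|+|\omega_2-\omega|+|\zeta-\mu|\le C(1+\rho)\sqrt{\frac{\log N}{N\lambda}}. \tag{12}$$

Averaging (11) over $i$ proves (i), since $\rho\le1/\lambda$.

For (ii), consider a positive solution of the exact equation $\rho=\omega/(\mu^2+\omega^2)$ with $\lambda\in[0,1]$. It satisfies $\mu^2+\omega^2\ge\tau$. Hence $\omega\ge\sqrt\delta$ and $\rho\le\delta^{-1/2}$, and the equation also bounds $\rho$ from below. Choose $c_1,C_1$ so that all these solutions lie in $[2c_1,C_1/2]$, and so that $\rho(1)\in[c_1,C_1]$ whenever $\|G\|\le3$.

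By compactness, a value in $[c_1/2,2C_1]$ that satisfies the equation with a sufficiently small error lies in $[c_1,C_1]$. Halving $\lambda$ changes $\rho$ by a factor of at most two. Thus (11) and (12) give $\rho(\lambda)\in[c_1,C_1]$ successively for $\lambda=1,\frac12,\frac14,\dots$, as long as $N\lambda/\log N$ exceeds a large constant. Intermediate values of $\lambda$ cost another factor of two.

Finally, the singular values above $b\lambda$ contribute at most $2b^{-2}\nu(S,b\lambda)\le CN\lambda/b$ to $\nu(S,\lambda)$, provided $b\lambda\le1$. For a large constant $b$, at least $cN\lambda$ singular values are therefore at most $b\lambda$. Take $N\lambda$ to be a large multiple of $q+\log N$. □

**The method.** We use large integers $K,M$ and a small number $\gamma\le1$. They will be chosen in this order and depend only on $p$.

Replacing $F(x)$ by $F(\Gamma x)/(\sqrt{a_p}\,\Gamma^p)$ with a large constant $\Gamma$, we may assume

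$$a_p=1,\qquad \mu,a_0,\dots,a_{p-1}\le\gamma.$$

There are two variants. In (a) put $m_1=0$, and in (b) put $m_1=\lceil K^{10}\log N\rceil$. Only the first $N+m_1$ unknowns move; the others stay at zero.

Start at $x_0=0$. Each step $u_n=x_{n+1}-x_n$ lies in $W_n$, the orthogonal complement of the earlier steps in $\mathbb R^{N+m_1}$. Write

$$r_n=F(x_n),\qquad J_n=F'(x_n)|_{W_n}.$$

In each minimization below, ties are broken by a fixed rule that uses only the data of that minimization.

First take $M$ steps of squared length $1/M$, each minimizing $\|J_nu_n\|$. Then perform cycles $j=1,2,\dots$, with parameters

$$\lambda=\frac{2^{-j}}{2K},\qquad\Delta=\lambda+\frac{m_1}N,\qquad s=\frac{\lambda^2}{K\Delta}. \tag{13}$$

Let $r,J,W$ be the data at the start of a cycle. The cycle has two parts.

1. Let $w\in W$ minimize $\|r+Jw\|^2+\lambda^2\|w\|^2$, and replace it by $0$ if $\|w\|^2>s$. Take the step $u=w+w'$, where $w'\in W$ minimizes $\|Jw'\|$ subject to $w'\perp w$ and $\|u\|^2=s$. Put $y=r+Ju$, choose a unit vector $e$ with $y=\|y\|e$, and set $P=I-ee^T$.
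2. Take $K^4$ steps of squared length $s/K^2$. Each minimizes $\|PJ_nu_n\|$ subject to $u_n\in W_n$ and $e^TJu_n=0$.

Cycles are performed as long as

$$N\Delta\ge K^{10}\log N\quad\text{and}\quad j\le\lceil4\log_2N\rceil. \tag{14}$$

There are at most $7K^4\log N$ steps in all. Since $s\le\lambda/K$, we have $1\le\|x_n\|^2\le2$ throughout the cycles.

**Lemma 3.** *If $K$ is large enough, the following holds with high probability. Every cycle that starts with*

$$|r|_{J,\lambda}\le\lambda\sqrt s \tag{15}$$

*ends with data $r',J'$ satisfying*

$$|r'|_{J',\lambda/2}\le\tfrac14\lambda\sqrt s,\qquad\|r'\|\le\lambda. \tag{16}$$

**Proof.** In this proof $c,C$ depend only on $p$. By Lemma 1,

$$r_{n+1}=r_n+J_nu_n+\beta_ng_n,\qquad J_{n+1}=(J_n+\alpha_nG_n)|_{W_{n+1}}. \tag{17}$$

Extend $G_n$ to $\mathbb R^{N+m_1}$ by new independent Gaussian columns. The $g_n,G_n$ are then all independent and normalized Gaussian. The numbers $\alpha_n,\beta_n$ are deterministic, because the step lengths are prescribed.

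Consequently $J_n$ is a restriction of $F'(0)+\sum_{l<n}\alpha_lG_l$. The first $N$ columns of this matrix have the law in Lemma 2, with $\tau=\varphi'(\|x_n\|^2)$. During the cycles $\mu^2+1\le\tau\le C$. Lemma 2 and interlacing show that, with high probability, for all these $n$ and all $0<\lambda'\le1$,

$$\begin{aligned}\nu(J_n,\lambda')&\le CN\lambda'+C\log N+n,\\ \nu(J_n^T,\lambda')&\ge\max\{cN\lambda'-C\log N,\ m_1\}-n.\end{aligned} \tag{18}$$

By (14), for large $K$ this gives

$$\nu(J',\lambda/2)\le CN\Delta,\qquad\nu(J'^T,\lambda/2)\ge cN\Delta. \tag{19}$$

Moreover, every hyperplane of $W_n$ contains a unit vector $z$ with

$$\|J_nz\|\le CK^{-6}\lambda. \tag{20}$$

In variant (a), use Lemma 2(ii) with $q=n+2$, together with (14). In variant (b), the hyperplane has dimension greater than $N$ and so meets the kernel of $J_n$ nontrivially.

Condition on the past at the start of a cycle, and number its steps $0,\dots,K^4$. By (15), $w$ is not replaced by zero, and (20) gives $\|y\|\le2\lambda\sqrt s$. From (9),

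$$K^2s\le\sum_l\alpha_l^2\le CK^2s,\qquad\sum_l\beta_l^2\le Cs^2. \tag{21}$$

Summing (17) and using $e^TJu_n=0$ for $n\ge1$, we obtain

$$r'=y+\sum_{n\ge1}PJ_nu_n+\chi e+\sum_n\beta_ng_n,\qquad \chi=\sum_l\alpha_le^TG_l\sum_{n>l}u_n. \tag{22}$$

The steps with $n\ge1$, the final subspace and $PJ'$ are functions of the matrices $PG_l$. They are therefore independent of the rows $e^TG_l$. Also, $J'$ is independent of the vectors $g_n$ of this cycle. We now estimate the four terms of (22). Each use of (7) or (8) below fails with probability $O(1/N)$, which permits a union bound over the cycles.

*First term.* Put $b=J'^Te$. A Schur complement gives

$$|e|_{J',\lambda/2}^2=\frac1{1+b^T(J'^TPJ'+\lambda^2/4)^{-1}b}.$$

Given the $PG_l$, the vector $b$ is a fixed vector plus $(\sum\alpha_l^2)^{1/2}$ times a normalized Gaussian vector. Since $J'^TPJ'\le J'^TJ'$, estimates (8), (19) and (21) show that the denominator is at least $cK^2s\Delta/\lambda^2=cK$. Hence

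$$|y|_{J',\lambda/2}\le CK^{-1/2}\lambda\sqrt s.$$

*Second term.* By (20), its Euclidean norm is at most $CK^{-3}\lambda\sqrt s$.

*Third term.* The steps are orthogonal, so $\|\sum_{n>l}u_n\|^2\le K^2s$. Given the $PG_l$, the variable $\chi$ is centered Gaussian with variance at most $CK^4s^2/N$. By (13) and (14),

$$|\chi|\le CK^2s\sqrt{\log N/N}\le CK^{-3}\lambda\sqrt s.$$

*Fourth term.* Its Euclidean norm is at most $Cs$. By (7), (19) and (21),

$$\Big|\sum_n\beta_ng_n\Big|_{J',\lambda/2}^2\le Cs^2\Delta=C\lambda^2s/K.$$

Altogether, $|r'|_{J',\lambda/2}\le CK^{-1/2}\lambda\sqrt s$ and $\|r'\|\le3\lambda\sqrt s+Cs$. Since $s\le\lambda/K$, both inequalities in (16) follow for large $K$. □

We can now state the main convergence result.

**Theorem 1.** *Let $F$ be given by (4). There are constants $A=A(p)$ and $B=B(\mu,\varphi)$ such that the following hold with high probability.*

*(a) For every $j\ge1$ with $2^{-j}\ge A\log N/N$, variant (a) produces, after at most $Aj$ evaluations, a point $z$ with*

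$$\|z\|\le B,\qquad\|F(z)\|\le B2^{-j}.$$

*(b) If $m\ge A\log N$, variant (b) produces, after at most $A\log N$ evaluations, a point $z$ with $\|z\|\le B$ at which $F'(z)$ is onto. The restriction of $F$ to $z+(\ker F'(z))^\perp$ satisfies (3) at $z$, with $\eta\le B/N$ and $h\le B/N$. Newton's method for this restriction converges quadratically to a real solution of (1).*

**Proof.** The rescaling affects only $B$, so we work with the rescaled system. Fix $K$ as in Lemma 3.

During the first $M$ steps, $\|J_nu_n\|\le(\mu+o(1))\|u_n\|$. This follows by applying Lemma 2(ii), with parameters $(\mu,\tau)=(0,1)$, to the Gaussian part of the derivative. By (17), with high probability,

$$\|r_M\|\le2\sqrt\gamma+\sqrt M(\gamma+o(1))+C/\sqrt M.$$

In the first cycle, $\lambda\sqrt s$ tends to a positive constant depending only on $K$. Choose $M$ large and then $\gamma$ small, so that (15) holds there.

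The next cycle has parameters $\lambda/2$ and $s'\ge s/4$. Thus (16) implies (15) for that cycle, and by induction (16) holds in every cycle. This proves (a).

In variant (b), the final point satisfies $\|F(z)\|\le N^{-4}$. Let $J$ be its restricted derivative, and let $U$ be spanned by the eigenvectors of $JJ^T$ with eigenvalue at most $N^{-2}$. By (18),

$$\dim U\le2\nu(J,1/N)\le m_1/4.$$

Choose $A$ so large that $m\ge2m_1$. Let $E$ consist of the columns of $F'(z)$ belonging to $m_1$ of the unknowns that stayed at zero. The method has used no coefficient involving these unknowns. Hence $E$ is $\varphi'(\|z\|^2)^{1/2}$ times a normalized Gaussian matrix independent of $J$.

The standard bounds for the extreme singular values of rectangular Gaussian matrices give, with high probability,

$$\|E\|\le C,\qquad\|E^Ty\|\ge N^{-1/2}\|y\|\quad(y\in U).$$

Let $y$ be a unit vector and $c_2$ a small constant. If $\operatorname{dist}(y,U)\le c_2N^{-1/2}$, then $\|E^Ty\|\ge\frac12N^{-1/2}$. Otherwise $\|J^Ty\|\ge c_2N^{-3/2}$.

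So $F'(z)$ is onto, and its inverse on $(\ker F'(z))^\perp$ has norm at most $CN^{3/2}$. With (6), we obtain $\eta\le CN^{-5/2}$ and $\ell\le CN^{3/2}$. This proves (b). □

**Corollary 1.** *Fix $p\ge2$. Consider $N$ independent centered Gaussian forms of degree $p$ in $d$ real variables, each with covariance $\langle x,y\rangle^p$. Suppose $d\ge N+C_p\log N$, with $C_p$ sufficiently large. With high probability, a deterministic algorithm finds a point from which Newton's method on an $N$-dimensional affine subspace converges quadratically to a nonzero real solution. It uses $O(N^{p+1}\log N)$ real arithmetic operations, comparisons and square roots.*

**Proof.** Set one variable equal to $1$, keep $N+\lceil A\log N\rceil$ others, and set the rest to zero. After division by $\sqrt N$, the system has the law (4) with $\mu=0$ and $\varphi(t)=(1+t)^p$. Apply Theorem 1(b).

In that variant each minimization amounts to solving a linear system or finding a kernel vector, at cost $O(N^3)$. An evaluation costs $O(N^{p+1})$. □

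## 3. Lower error bounds for arbitrary methods

We show that, when $f>0$, one evaluation brings the explored subspace closer to an approximate solution by at most a constant factor. The argument is a smoothed, conditional form of the first-moment count of zeros used in [5].

Fix $R\ge2$. In Lemmas 4–6 we allow $a_0=0$. Unless stated otherwise, their constants depend only on $p,a_p,R$ and an upper bound for $\mu$ and the $a_k$. With $S$ and $\rho$ as in Lemma 2, put

$$\Lambda(J,\lambda)=\frac1{2N}\log\det(JJ^T+\lambda^2),\qquad L(\tau,\lambda)=\mathbb E\Lambda(S,\lambda),\qquad\tau_x=\varphi'(\|x\|^2).$$

**Lemma 4.** *We have*

$$\log\lambda\le L\le\tfrac12\log(\mu^2+\tau+\lambda^2),\qquad\partial_\lambda L=\mathbb E\rho,\qquad\partial_\tau L\le\tfrac12\mathbb E\rho^2. \tag{23}$$

*Moreover, on an event of probability at least $1-e^{-cN}$, both (6) and*

$$\Lambda(F'(x)|_W,\lambda)=L(\tau_x,\lambda)+O(N^{-1/3}) \tag{24}$$

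*hold for all $\|x\|\le R+1$, all $N^{-1/8}\le\lambda\le N$, and all subspaces $W$ of codimension at most $\log N$.*

**Proof.** The bounds on $L$ follow from positivity and Jensen's inequality. The formula for $\partial_\lambda L$ follows by differentiation. With $Q=(SS^T+\lambda^2)^{-1}$, the gradient of $\Lambda$ in the entries of $S$ is $QS/N$, and its Laplacian is

$$\frac1N\big(\lambda^2(\operatorname{Tr}Q)^2-\|QS\|_{HS}^2\big).$$

By the heat equation, $\partial_\tau L$ is $1/(2N)$ times the expectation of this expression. This proves (23).

For fixed $x$, the rows of $F'(x)-\mu\Pi$ are independent and centered Gaussian, with covariance $(\tau_xI+\varphi''(\|x\|^2)xx^T)/N$. Thus $F'(x)$ is obtained from a copy of $S$ by adding $m$ columns and a matrix of rank at most one. Interlacing gives

$$\mathbb E\Lambda(F'(x),\lambda)=L(\tau_x,\lambda)+O(N^{-1/2}\log N).$$

The gradient formula shows that $\Lambda(F'(x),\lambda)$ is a $C/(N\lambda)$-Lipschitz function of independent standard normal variables. By Gaussian concentration, a deviation of $N^{-1/3}$ has probability at most $2\exp(-cN^{13/12})$.

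Take a union bound over an $N^{-2}$-net of the pairs $(x,\lambda)$, which has $\exp(O(N\log N))$ points. Estimate (6) extends the bound to all pairs. Restriction to $W$ changes $\Lambda$ by $O(\log^2N/N)$, again by interlacing. □

Let $k_b$ be the density of $b$ times a normalized Gaussian vector in $\mathbb R^N$:

$$k_b(y)=\Big(\frac N{2\pi b^2}\Big)^{N/2}\exp\Big(-\frac{N\|y\|^2}{2b^2}\Big).$$

**Lemma 5.** *Let $W$ have codimension at most $\log N$.*

*(i) Let $J:W\to\mathbb R^N$ be linear, $y\in\mathbb R^N$ and $\lambda\in[1/N,N]$. Suppose $b:\Omega\to[1/N,N]$ is measurable and $\|u\|\le\vartheta b(u)$ on $\Omega\subset W$. Then*

$$\int_\Omega k_{b(u)}(y+Ju)\,du\le\exp\Big(-N\big[\Lambda(J,\lambda)-\tfrac12\vartheta^2\lambda^2-CN^{-1/3}\big]\Big). \tag{25}$$

*(ii) On the event of Lemma 4, suppose $N^{-1/8}\le\xi\le1$, $\|x\|\le R+1$ and $\|F(x)\|\le2\xi^4$. Then*

$$\int_{u\in W,\ \|u\|\le2\xi^2}k_{\xi^3}(F(x+u))\,du\ge\exp\big(-N[L(\tau_x,\xi)+C\xi]\big). \tag{26}$$

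**Proof.** Put $N'=\dim W$, so that $|N'-N|\le\sqrt N$. Completing the square gives

$$\int_Wk_b(y+Ju)\,e^{-N\lambda^2\|u\|^2/(2b^2)}du=\Big(\frac{2\pi b^2}{N\lambda^2}\Big)^{(N'-N)/2}\exp\Big(-N\Lambda(J,\lambda)-\frac{N|y|_{J,\lambda}^2}{2b^2}\Big). \tag{27}$$

In the ranges considered, the prefactor is $\exp(O(\sqrt N\log N))$.

For (i), round $b(u)$ up to a value $b'$ in a geometric grid of ratio $1+1/N$. There are $O(N\log N)$ grid values, and $k_{b(u)}\le3k_{b'}$. On the part of $\Omega$ assigned to $b'$, insert the factor

$$\exp\big(\tfrac12N\lambda^2(\vartheta^2-\|u\|^2/b'^2)\big)\ge1.$$

Now apply (27) and sum over the grid.

For (ii), use (27) with $J=F'(x)|_W$, $y=0$, $b=\xi^3$ and $\lambda=\xi$. Under the normalized integrand, $\|Ju\|^2+\xi^2\|u\|^2$ has mean $N'\xi^6/N\le2\xi^6$. At least half the mass therefore lies where this quantity is at most $4\xi^6$.

On that set, $\|u\|\le2\xi^2$ and $\|F(x+u)\|\le\|Ju\|+C\xi^4$. It follows that $k_{\xi^3}(F(x+u))\ge e^{-CN\xi}k_{\xi^3}(Ju)$ there. Together with (24), this proves (26). □

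**Lemma 6.** *For each $\delta>0$ there are $\kappa\in(0,1/6]$ and $\varepsilon_1>0$ with the following property. Let $N^{-1/2}\le\varepsilon\le\varepsilon_1$, and put*

$$Z=\{x:\ \delta\le\|x\|\le R,\ \ \tau_x\ge\mu^2+2\delta,\ \ \|F(x)\|\le\varepsilon\}.$$

*Let $(V_n)$ be admissible, with $\dim V_{n+1}\le\log N$. With probability at least $1-e^{-\sqrt N}$, every $x\in Z$ with $\operatorname{dist}(x,V_n)\ge2\varepsilon^{1/12}$ satisfies*

$$\operatorname{dist}(x,V_{n+1})\ge\kappa\operatorname{dist}(x,V_n).$$

**Proof.** Constants may now depend on $\delta$, but not on $\kappa$. Put $\xi=\varepsilon^{1/4}$ and $W=V_n^\perp$.

Choose a $\mathcal G_n$-measurable $1/N$-net of the ball of radius $R$ in $V_{n+1}$, with $\exp(O(\log^2N))$ points. For a net point $\bar x$, let $v$ be its projection on $V_n$, and set

$$D=\|\bar x-v\|,\qquad I(\bar x)=\int_{u\in W,\ \|u\|\le3\kappa D}k_{\xi^3}(F(\bar x+u))\,du.$$

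By Markov's inequality and a union bound, the following event has the required probability: the event of Lemma 4 occurs, and

$$I(\bar x)\le e^{N\xi}\,\mathbb E[I(\bar x)\mid\mathcal G_n]\quad\text{for all net points }\bar x.$$

Suppose that, on this event, some $x\in Z$ violates the conclusion. Move $x$ by at most $1/N$ so that its projection on $V_{n+1}$ is a net point $\bar x$. For large $N$ we then have

$$\|F(x)\|\le2\xi^4,\quad D\ge\xi^{1/3},\quad\|x-\bar x\|\le2\kappa D,\quad\|\bar x\|\ge\delta/2,\quad\tau_x\ge\mu^2+\tfrac32\delta.$$

If $\varepsilon_1$ is small in terms of $\kappa$, then $2\xi^2\le\kappa D$. Hence the right side of (26) is a lower bound for $I(\bar x)$.

For an upper bound, Lemma 1 gives

$$\mathbb E[k_{\xi^3}(F(\bar x+u))\mid\mathcal G_n]=k_{b(u)}\big(F(v)+F'(v)(\bar x-v)+F'(v)u\big),$$

where $b(u)^2=\xi^6+\beta^2$ and $\beta$ corresponds to $w=\bar x-v+u$. Since $\|u\|\le D/2$,

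$$\beta^2\ge a_p\|w\|^4\|\bar x+u\|^{2p-4}\ge cD^4.$$

Thus (25) applies with $\vartheta=C\kappa/D$. Comparing the two bounds and using (24), we find

$$L(\tau_v,\lambda)-L(\tau_x,\xi)\le C\kappa^2\lambda^2/D^2+C\xi\qquad(\xi\le\lambda\le N). \tag{28}$$

We show that (28) is impossible. Note that $0\le\tau_x-\tau_v\le CD^2$.

If $D$ is sufficiently small, then $\tau_v\ge\mu^2+\delta$. For $\tau\in[\tau_v,\tau_x]$ and $\xi\le\lambda\le1$, Lemma 2(ii) and $\rho\le1/\lambda$ give $\mathbb E\rho\ge c$ and $\mathbb E\rho^2\le C$. By (23), the left side of (28) is then at least $c(\lambda-\xi)-CD^2$.

Take $\lambda=K_1D^2$ with a large constant $K_1$, and recall that $\xi\le\xi^{1/3}D^2$. For $D$ below a constant $D_0$, inequality (28) gives

$$1\le CK_1^2\kappa^2+C\xi^{1/3}.$$

For $D\ge D_0$, take $\lambda=K_2$, a constant so large that (23) makes the left side of (28) at least $1$. This gives

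$$1\le CK_2^2\kappa^2/D_0^2+C\xi.$$

The constants $K_1,K_2,D_0$ do not depend on $\kappa$. Both inequalities fail if we choose first $\kappa$ and then $\varepsilon_1$ small enough. □

**Theorem 2.** *Let $F$ be given by (4), and assume $f(t)>0$ for all $t\ge0$. There are $c,\varepsilon_0>0$, depending only on $\mu$ and $\varphi$, with the following property. If $1/N\le\varepsilon\le\varepsilon_0$, the output $z$ of any method with at most $c\log(1/\varepsilon)$ evaluations satisfies*

$$\|F(z)\|>\varepsilon$$

*with high probability, uniformly in $\varepsilon$ and in the method.*

**Proof.** It suffices to treat $\varepsilon\ge N^{-1/2}$; the remaining range follows on halving $c$. Choose $R\ge2$ with $\mu^2R^{2-2p}\le a_p$.

*Step 1: location of the approximate solutions.* We claim that, for small $\delta$ and $\varepsilon_0$, with high probability

$$\|x\|\le R,\ \ \|F(x)\|\le\varepsilon_0\quad\Longrightarrow\quad\|x\|\ge\delta,\ \ \tau_x\ge\mu^2+2\delta. \tag{29}$$

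The first conclusion follows from (6) and $\|F(0)\|\to\sqrt{a_0}$. If $\mu=0$, so does the second, after decreasing $\delta$.

Let $\mu>0$. The assumption on $f$ gives

$$q=\max_{t\ge0}\frac{\mu^2t}{\varphi(t)}<1,\qquad\gamma_0=\tfrac12(q-1-\log q)>0.$$

For fixed $\xi\in(0,1]$,

$$\mathbb Ek_{\xi^3}(F(x))=k_{b(x)}(\mu\Pi x),\qquad b(x)^2=\xi^6+\varphi(\|x\|^2).$$

Apply (25) on the ball of radius $R+2$, with $\vartheta^2=q/\mu^2$ and $\lambda^2=\mu^2(1/q-1)$. The expected integral of $k_{\xi^3}(F(x))$ over this ball is at most $\exp(-N[\log\mu+\gamma_0-o(1)])$. By Markov's inequality and (26), with high probability every $x$ with $\|x\|\le R$ and $\|F(x)\|\le\xi^4$ satisfies

$$L(\tau_x,\xi)\ge\log\mu+\tfrac12\gamma_0-C\xi. \tag{30}$$

On the other hand, (10) with $\lambda=\xi$ gives

$$\rho(\mu^2-\tau+\tau^2\rho^2)\le\xi+o(1).$$

Given $\rho_0>0$, choose $\delta$ so small that $\mu^2-\tau+\tau^2\rho_0^2$ is positive on $[0,\mu^2+2\delta]$. For every sufficiently small fixed $\xi$, it follows that $\mathbb E\rho^2\le\rho_0^2+o(1)$ uniformly on that interval. By (23),

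$$L(\tau,\xi)\le\tfrac12\log(\mu^2+\xi^2)+\tfrac12\tau\rho_0^2+o(1)\qquad(\tau\le\mu^2+2\delta).$$

For small $\rho_0$ and $\xi$, this is incompatible with (30). Taking $\varepsilon_0\le\xi^4$ proves (29).

*Step 2: outputs with $\|z\|\le R$.* Let the method make $n$ evaluations, and put $V_j=\operatorname{span}(z_1,\dots,z_j)$ for $j\le n+1$. For small $c$ and $\varepsilon_0$, we have $n+1\le\log N$ and $\kappa^n\delta\ge2\varepsilon^{1/12}$.

Repeated use of Lemma 6 shows that, with probability at least $1-(n+1)e^{-\sqrt N}$,

$$\operatorname{dist}(x,V_{n+1})\ge\kappa^{n+1}\delta\qquad(x\in Z).$$

Thus $Z\cap V_{n+1}$ is empty. By (29), an output with $\|z\|\le R$ has residual greater than $\varepsilon$.

*Step 3: outputs with $\|z\|>R$.* For $\Gamma=R,2R,4R,\dots$ up to $N$, consider

$$F_\Gamma(x)=\Gamma^{-p}F(\Gamma x),\qquad\text{and also}\qquad F_\infty(x)=-\sqrt{a_p}\,T_px^{\otimes p}.$$

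These systems have the form (4), with the same $T_k$, the same $a_p$, and uniformly bounded parameters. For each of them, the choice of $R$ gives $\tau_x\ge\mu^2+a_p$ on $1\le\|x\|\le2$, in terms of its own parameters.

Decrease $c$ and $\varepsilon_0$ if necessary. Step 2 and a union bound show that none of these $O(\log N)$ systems has a point of residual at most $\varepsilon$ in $V_{n+1}\cap\{1\le\|x\|\le2\}$.

Suppose $\|F(z)\|\le\varepsilon$. If $R<\|z\|\le N$, then some $z/\Gamma$ is such a point for $F_\Gamma$. If $\|z\|>N$, then (6) gives $\|F_\infty(z/\|z\|)\|\le C/N\le\varepsilon$. Both cases are excluded. □

For comparison, we check that the conclusion fails on the other side of the threshold.

**Proposition 1.** *Assume $f(t)<0$ for some $t>0$. Let $t_0=0$ and $t_{n+1}=t_n-f(t_n)/f'(t_n)$. For every fixed $n$, there is a method with $n$ evaluations whose output satisfies $\|F(x_n)\|^2\to f(t_n)$ in probability. Hence, for each fixed small $\varepsilon$, residual $\varepsilon$ is reached with high probability in $\log_2\log(1/\varepsilon)+O(1)$ evaluations.*

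**Proof.** By convexity, $t_n$ increases to the first zero $t^*$ of $f$. We have $\varphi'(t^*)<\mu^2$, and the convergence is quadratic.

Use only the first $N$ unknowns. Starting at $0$, take orthogonal steps, with $u_n\in W_n$ minimizing $\|r_n+J_nu_n\|$. We show by induction that $\|x_n\|^2\to t_n$ and $r_n=\sqrt{f(t_n)}\,g+o(1)$, where $g$ is normalized Gaussian and independent of $J_n$. This is clear for $n=0$.

By (17), $J_n$ is within $o(1)$ in norm of a restriction of $S=\mu I+\sqrt\tau\,G$, with $\tau=\varphi'(t_n)<\mu^2$. For each fixed $k$, one has $\|G^k\|\le k+1+o(1)$ [4]. The Neumann series therefore gives $\|S^{-1}\|=O(1)$ with high probability. Letting $N\to\infty$ and then $\lambda\to0$ in (10) yields

$$N^{-1}\operatorname{Tr}(SS^T)^{-1}\to(\mu^2-\tau)^{-1}.$$

Removing $n$ directions does not change this limit. By (7),

$$\|u_n\|^2\to-f(t_n)/f'(t_n)=t_{n+1}-t_n.$$

The range of $J_n$ has codimension $n$, so $r_n+J_nu_n=o(1)$. Finally, (9) gives $\beta_n^2\to f(t_{n+1})$, which closes the induction. □

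**Remark 1.** Assume $f>0$. Theorems 1(a) and 2 show that the number of evaluations needed is $\Theta(\log(1/\varepsilon))$ throughout $C\log N/N\le\varepsilon\le\varepsilon_0$. In particular, no method based on $F$ and $F'$ has a superlinear residual bound independent of the dimension. A point with the properties in Theorem 1(b) has residual $O(1/N)$, so finding one requires $\Omega(\log N)$ evaluations.

**Remark 2.** The lower bound does not cover the boundary case $\min f=0$. For square systems, Theorem 1 gives residual $O(\log N/N)$ but not an exact solution, because each step uses up one direction. Thus the square case of Smale's problem over the reals is not settled here. The results of [14] also allow unequal and growing degrees, which we do not treat.

We close with the quadratic case, in which the threshold has exactly the form (3).

**Example 1.** Let $\mu=1$, $m=0$ and $\varphi(t)=\eta^2+\sigma^2t^2$. Then $F'(0)=I$, and the length of the first Newton step tends to $\eta$.

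For a fixed unit vector $u$, the restriction of $F'(u)-I$ to $u^\perp$ is $\sqrt2\,\sigma$ times a normalized Gaussian matrix. Hence $\ell\ge\ell_0\ge2\sqrt2\,\sigma-o(1)$ in the Euclidean norm. On the other hand, $f(t)=\eta^2-t+\sigma^2t^2$ takes a negative value exactly when $2\sigma\eta<1$. Table 1 summarizes the situation as $N\to\infty$, for fixed small $\varepsilon$.

*Table 1. Evaluations needed to reach residual $\varepsilon$.*

| Range | Euclidean criteria in $\ell_0,\ell,\eta$ | Evaluations |
|---|---|---|
| $2\sigma\eta\le1/(2\sqrt2)$ | hold for sufficiently small $\sigma\eta$ | $O(\log\log(1/\varepsilon))$ |
| $1/(2\sqrt2)<2\sigma\eta<1$ | fail | $O(\log\log(1/\varepsilon))$ |
| $2\sigma\eta>1$ | fail | $\Theta(\log(1/\varepsilon))$ |
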